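# Fewer Lemmas, Same Stability: A Short Proof of the Update Theorem for Lifelong Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Normalization (LN) centers and whitens the gradients of a sequential model editor with running statistics. The main theorem of Ma et al. (2026) says that the resulting updates have **decaying bias**, **bounded norms** and an explicit **asymptotic interference**. Its proof goes through a recursive error analysis and two applications of Gaussian hypercontractivity. We give a one-page elementary proof, in the same model and with smaller constants. One bias–variance identity replaces the recursion, and one inequality, applied to two Gaussian vectors, gives both norm bounds. The original proof of the interference formula also uses a conditional independence premise that its statement does not list. We keep a weaker form of this premise, and we show separately that the formula is false if the premise is deleted.

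## 1 Introduction

Lifelong model editing writes a long stream of factual corrections into the weights of a language model. Two things can go wrong as the stream grows: the updates can become too large, and later updates can interfere with earlier ones. Editors such as UltraEdit (Gu et al., 2025) and RLEdit (Li et al., 2025) resist both failures, and both normalize gradients by running statistics.

Ma et al. (2026) analyzed this mechanism in their Theorem 3.8, *Asymptotic Properties of Parameter Updates*. They first derive and unroll a recursive inequality for the error of the running mean. They then estimate the two components of the update separately, each through a Gaussian fourth-moment formula and hypercontractivity. This suggests a question.

> **Q1.** *How little about the running statistics must one know to prove that LN updates are stable?*

Two observations suffice. First, the running mean is a plain average, and the assumed drift is summable, so the average and its target have the same limit. Second, both components of the update come from applying the same random linear map to Gaussian vectors, and the moments of a Gaussian vector can be compared one coordinate at a time.

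We make three contributions.

- **For the proof,** we derive all three parts of the theorem from two lemmas of a few lines each (Appendix A). No result of Ma et al. is invoked.
- **For the bounds,** we lower both constants and remove a logarithm from the tracking rate.
- **For the hypotheses,** we show that the independence premise in the original proof of part (c) can be moved to the raw gradients but cannot be deleted (Section 4). The short proof does not depend on this section.

## 2 Preliminaries

### 2.1 Sequential Editing

We fix one editable layer and omit its index. The step index $t$ includes any warm-up steps. Step $t$ receives $n_t$ requests, where $1\le n_t\le n$; Ma et al. take $n_t=n$. Request $e_t^i$ produces a hidden state $h_t^i\in\mathbb R^{d_h}$ and a value gradient $v_t^i=g(e_t^i;W_{t-1})\in\mathbb R^d$. The latter is the gradient of the loss with respect to the layer output $W_{t-1}h_t^i$. The weights then become $W_t=W_{t-1}+\Delta_t$.

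We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a random scalar, vector or matrix, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.2 The Normalized Update

Start from fixed $m_0$, $\kappa_0\ge0$, $\nu_0\ge0$ and $\Psi_0\succ0$. Let $\bar v_t$ be the batch mean and $S_t=\sum_i(v_t^i-\bar v_t)(v_t^i-\bar v_t)^\top$. LN sets $\kappa_t=\kappa_{t-1}+n_t$, $\nu_t=\nu_{t-1}+n_t$ and

$$
m_t=\frac{\kappa_{t-1}m_{t-1}+n_t\bar v_t}{\kappa_t},\qquad
\Psi_t=\Psi_{t-1}+S_t+\frac{\kappa_{t-1}n_t}{\kappa_t}(\bar v_t-m_{t-1})(\bar v_t-m_{t-1})^\top. \tag{1}
$$

We consider steps with $\nu_t>d+1$, where $\widehat\Sigma_t=\Psi_t/(\nu_t-d-1)$ and $A_t=\widehat\Sigma_t^{-1/2}$ are defined. For $\gamma,\lambda>0$, the ridge-regression update is

$$
\Delta_t=-\gamma\sum_iA_t(v_t^i-m_t)\phi_t^i,\qquad
\phi_t^i=|\tilde h_t^i|^2(h_t^i)^\top\Big(\sum_jh_t^j(h_t^j)^\top+\lambda I\Big)^{-1},
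$$

where $\tilde h_t^i$ is the coordinatewise standardization of $h_t^i$.

## 3 Analysis of the Normalized Update

We fix the model (Section 3.1), show that the centering error vanishes (Section 3.2), and pass from gradients to updates (Section 3.3).

### 3.1 Gradient Modeling

**Problem Setup.** Throughout, we use the Gaussian working model of Ma et al., introduced in their Section 3.1 and used in their proofs of Theorems 3.5 and 3.8. The moments $\mu_t,\Sigma_t$ are nonrandom. Given the earlier batches, the gradients at step $t$ are i.i.d. $\mathcal N(\mu_t,\Sigma_t)$. In particular, all the $v_t^i$ are independent. Features and gradients may depend on each other.

Assumptions 3.1, 3.2 and 3.4 below are their Assumptions 3.1(b), 3.4 and 3.7. Their smoothness condition 3.1(a) is not needed.

**Assumption 3.1 (Spectrum).** For all $t$, $\sigma_-I\preceq\Sigma_t\preceq\sigma_+I$, where $0<\sigma_-\le\sigma_+<\infty$.

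### 3.2 Tracking by Averaging

**Assumption 3.2 (Drift).** For some $\epsilon,\epsilon'>0$,
$$
|\mu_t-\mu_{t-1}|=O(t^{-1-\epsilon/2}),\qquad \|\Sigma_t-\Sigma_{t-1}\|_{\rm op}=O(t^{-1-\epsilon'}).
$$

**Lemma 3.3 (Centering Error).** *Under Assumptions 3.1 and 3.2, the vector $m_t-\mu_t$ is Gaussian, and*
$$
\mathrm{MSE}_t:=\mathbb E|m_t-\mu_t|^2=O(t^{-\min(\epsilon,1)}).
$$

The rate in Theorem 3.5 of Ma et al. is $O(t^{-1}\ln t+t^{-\epsilon})$. See Appendix A.1 for the proof.

### 3.3 From Gaussian Inputs to Stable Updates

**Assumption 3.4 (Moments).** For all $t$ and $i$, $\mathbb E|\phi_t^i|^4\le C_\phi<\infty$ and $\mathbb E\|\widehat\Sigma_t^{-1}\|_{\rm op}^4\le K_\Sigma<\infty$.

Put $\zeta_t^i=v_t^i-\mu_t$ and $\tilde\zeta_t^i=A_t\zeta_t^i$. Following Ma et al., split $\Delta_t=\Delta_t^{\rm spec}+\Delta_t^{\rm bias}$, where

$$
\Delta_t^{\rm spec}=-\gamma\sum_iA_t\zeta_t^i\phi_t^i,\qquad
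\Delta_t^{\rm bias}=-\gamma\sum_iA_t(\mu_t-m_t)\phi_t^i .
$$

The two components have the same form, so one inequality handles both.

**Lemma 3.5 (Gaussian Inputs).** *Under Assumption 3.4, let $x^1,\dots,x^{n_t}$ be Gaussian vectors in $\mathbb R^d$. They may have any means, and may depend on each other and on the editing process. Then*
$$
\mathbb E\Big|\gamma\sum_iA_tx^i\phi_t^i\Big|^2\le C\max_i\mathbb E|x^i|^2,
\qquad C:=105^{1/4}\gamma^2n^2C_\phi^{1/2}K_\Sigma^{1/4}.
$$

**Conditioning on features.** For $t\ne k$, let $\mathcal H$ be the feature history up to step $\max(t,k)$. As in the original proof, $\phi_t^i$ and $\phi_k^j$ are $\mathcal H$-measurable. Put $\tilde s_t^i=\mathbb E[\tilde\zeta_t^i\mid\mathcal H]$ and $\tilde s_k^j=\mathbb E[\tilde\zeta_k^j\mid\mathcal H]$.

In their proof of part (c), Ma et al. take the noise terms $\tilde\zeta-\tilde s$ at different steps to be conditionally independent. We use only the consequence

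$$
\operatorname{Cov}(\tilde\zeta_t^i,\tilde\zeta_k^j\mid\mathcal H)=0\qquad\text{for all }t\ne k\text{ and all }i,j. \tag{U}
$$

**Theorem 3.6 (Ma et al., 2026, Theorem 3.8).** *Under Assumptions 3.1, 3.2 and 3.4, the following hold.*

**(a) Bias Decay.** $\mathbb E|\Delta_t^{\rm bias}|^2\le C\cdot\mathrm{MSE}_t$*, which tends to zero.*

**(b) Bounded Norm.** $\mathbb E|\Delta_t^{\rm spec}|^2\le Cd\sigma_+$.

**(c) Interference Mitigation.** *With the premise* (U)*, as $t,k\to\infty$ with $t\neq k$,*
$$
\mathbb E\langle\Delta_t,\Delta_k\rangle
=\gamma^2\,\mathbb E\sum_{i,j}\langle\tilde s_t^i,\tilde s_k^j\rangle\langle\phi_t^i,\phi_k^j\rangle+o(1). \tag{2}
$$

The notation of Ma et al. presupposes that $\tilde s_t^i=\tilde s_t$ does not depend on $i$. In that case (2) is exactly their formula
$$
\mathbb E\langle\Delta_t,\Delta_k\rangle=\gamma^2\,\mathbb E[\tilde s_t^\top\tilde s_k\,\mathcal G_{t,k}]+o(1),
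\qquad \mathcal G_{t,k}=\sum_{i,j}\langle\phi_t^i,\phi_k^j\rangle .
$$

Parts (a) and (b) also give their Corollary 3.9, in the form $\mathbb E|\Delta_t|^2\le2C(\mathrm{MSE}_t+d\sigma_+)$. See Appendices A.2 and A.3 for the proofs.

## 4 Closing a Gap: The Independence Premise

Conditional independence of the whitened noise is not automatic, because for $k<t$ the matrix $A_t$ is computed from batch $k$ among others. The premise can instead be placed on the raw gradients.

**Proposition 4.1 (Raw Gradients Suffice).** *Under Assumptions 3.1, 3.2 and 3.4, formula* (2) *also holds if* (U) *is replaced by $\operatorname{Cov}(\zeta_t^i,\zeta_k^j\mid\mathcal H)=0$ for all $t\ne k$ and all $i,j$.*

This condition holds whenever the batches $(h_t^i,v_t^i)_i$ are independent across steps and $\mathcal H$ is generated by the hidden states. Some condition across steps is necessary, because the weights can store earlier noise that the features do not reveal.

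**Proposition 4.2 (The Premise Cannot Be Deleted).** *There is an editing process with $d=d_h=1$ that satisfies the Gaussian working model and all of Assumptions 3.1, 3.4 and 3.7 of Ma et al., in which every $\tilde s_t^i$ is zero and*
$$
\liminf_{t\to\infty}\mathbb E[\Delta_{t+1}\Delta_t]>0 .
$$

Thus part (c) is false under the three numbered assumptions alone, and we do not claim it in that form. Theorem 3.6 is the full original result, read with the premises that its original proof uses. See Appendix B for the proofs of both propositions.

## 5 Comparison with the Original Proof

| Step | Ma et al. (2026) | This paper |
|---|---|---|
| $\mathrm{MSE}_t\to0$ | Error recursion, Young's inequality with a tuned weight, telescoping products, integral comparisons, three cases for $\epsilon$ | One bias–variance identity |
| Part (a) | Noncentral vector fourth-moment formula, trace inequalities, hypercontractivity | Lemma 3.5 with $x^i=\mu_t-m_t$ |
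| Part (b) | A second fourth-moment computation and a second use of hypercontractivity | Lemma 3.5 with $x^i=\zeta_t^i$ |
| Part (c) | Discard the bias, then condition on features | Same outline |
| Numerical factors in (a), (b) | $3\sqrt5\approx6.71$ and $3\sqrt3\approx5.20$ | $105^{1/4}\approx3.20$ in both |

## 6 Related Work

**Normalization in Model Editing.** Normalized gradients appear in MEND (Mitchell et al., 2022), MALMEN (Tan et al., 2024), RLEdit (Li et al., 2025) and UltraEdit (Gu et al., 2025). Liu et al. (2026) analyze norm growth for a different family, the locate-and-edit methods. The closest work is Ma et al. (2026), whose proof is the only earlier one we know. The theorem, the decomposition of the update and the outline of part (c) are theirs. Our Hölder exponents are those produced by their two Cauchy–Schwarz steps.

**Averages and Gaussian Moments.** Our tools are classical. The variance argument for nonstationary averages is folklore; see Shalizi (2022). Applying Minkowski's inequality coordinatewise is the standard way to extend Khintchine-type inequalities to vectors (cf. Lindenstrauss and Tzafriri, 1979, Section 1.d). Here it takes the place of hypercontractivity (Janson, 1997, Theorem 5.10). Proposition 4.1 uses the familiar device of replacing a consistent estimator by its limit.

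## 7 Conclusion

The norm bounds for LN follow from an averaging identity and one moment inequality. The interference formula then follows by conditioning, provided that either the whitened or the raw noise is conditionally uncorrelated across steps. Normalization alone does not imply that formula.

## Appendix A. Proof of the Main Theorem

### A.1 Proof of Lemma 3.3

By (1), $\kappa_tm_t=\kappa_0m_0+\sum_{\tau\le t}\sum_iv_\tau^i$. The gradients are independent Gaussians, so $m_t-\mu_t$ is Gaussian and

$$
\mathrm{MSE}_t=\Big|\frac{\kappa_0m_0+\sum_{\tau\le t}n_\tau\mu_\tau}{\kappa_t}-\mu_t\Big|^2
+\frac1{\kappa_t^2}\sum_{\tau\le t}n_\tau\operatorname{tr}\Sigma_\tau .
$$

The last term is at most $d\sigma_+/\kappa_t\le d\sigma_+/t$. Put $\eta=\min(\epsilon,1)/2$. Summing the drift bound gives a limit $\mu_\infty$ with $|\mu_\tau-\mu_\infty|=O(\tau^{-\eta})$. Since $n_\tau/\kappa_t\le n/t$, the weighted average in the first term is also within $O(t^{-\eta})$ of $\mu_\infty$. Hence $\mathrm{MSE}_t=O(t^{-2\eta})$. ∎

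### A.2 Proof of Lemma 3.5

For a standard normal scalar $Z$ and real $a,b$, comparing coefficients gives

$$
\mathbb E(a+bZ)^8=a^8+28a^6b^2+210a^4b^4+420a^2b^6+105b^8\le105(a^2+b^2)^4 .
$$

So, for a Gaussian vector $x$ with coordinates $x_q$, the triangle inequality in $L^4$ gives

$$
\|x\|_8^2=\Big\|\sum_qx_q^2\Big\|_4\le\sum_q\|x_q\|_8^2\le105^{1/4}\,\mathbb E|x|^2 .
$$

Now $|A_tx\phi_t^i|\le\|A_t\|_{\rm op}\,|x|\,|\phi_t^i|$ and $\mathbb E\|A_t\|_{\rm op}^8\le K_\Sigma$. Hölder's inequality with $\frac18+\frac18+\frac14=\frac12$ yields

$$
\|A_tx\phi_t^i\|_2\le(105K_\Sigma)^{1/8}C_\phi^{1/4}\|x\|_2 .
$$

Take $x=x^i$, sum over the at most $n$ indices, multiply by $\gamma$, and square. ∎

### A.3 Proof of Theorem 3.6

**Proof of Part (a).** Apply Lemma 3.5 with $x^i=\mu_t-m_t$. By Lemma 3.3, this vector is Gaussian and its second moment $\mathrm{MSE}_t$ tends to zero.

**Proof of Part (b).** Apply Lemma 3.5 with $x^i=\zeta_t^i$, whose second moment is $\operatorname{tr}\Sigma_t\le d\sigma_+$.

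**Proof of Part (c).** In $L^2$, $\Delta_t^{\rm bias}$ tends to zero by (a), and $\Delta_t^{\rm spec}$ is bounded by (b). By Cauchy–Schwarz,

$$
\mathbb E\langle\Delta_t,\Delta_k\rangle
=\mathbb E\langle\Delta_t^{\rm spec},\Delta_k^{\rm spec}\rangle+o(1)
=\gamma^2\sum_{i,j}\mathbb E\big[\langle\tilde\zeta_t^i,\tilde\zeta_k^j\rangle\langle\phi_t^i,\phi_k^j\rangle\big]+o(1).
$$

All four vectors in each summand lie in $L^4$, because $A_t$ and $\zeta_t^i$ lie in $L^8$. We may therefore condition on $\mathcal H$. The second inner product is $\mathcal H$-measurable, and by (U) the first has conditional mean $\langle\tilde s_t^i,\tilde s_k^j\rangle$. This is (2). ∎

## Appendix B. Proofs for the Independence Premise

### B.1 Proof of Proposition 4.1

**Freezing the whitening matrix.** This step uses only the working model and the three assumptions. The drifts are summable, so $\mu_t\to\mu_\infty$ and $\Sigma_t\to\Sigma_\infty\succeq\sigma_-I$. Induction on (1) gives

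$$
\Psi_t+\kappa_tm_tm_t^\top=\Psi_0+\kappa_0m_0m_0^\top+\sum_{\tau\le t}\sum_iv_\tau^i(v_\tau^i)^\top .
$$

The summands are independent, their entries have bounded variances, and their means tend to $\Sigma_\infty+\mu_\infty\mu_\infty^\top$. Divide by $\kappa_t$ and use Chebyshev's inequality, Lemma 3.3 and $(\nu_t-d-1)/\kappa_t\to1$. This gives $\widehat\Sigma_t\to\Sigma_\infty$ in probability, and hence $A_t\to A:=\Sigma_\infty^{-1/2}$ in probability.

Since $A_t$ is bounded in $L^8$, the convergence also holds in $L^6$. The Gaussian vectors $\zeta_t^i$ are bounded in $L^{12}$. Put $X_t=-\gamma A\sum_i\zeta_t^i\phi_t^i$. Hölder's inequality with $\frac16+\frac1{12}+\frac14=\frac12$, followed by part (a), gives

$$
\|\Delta_t^{\rm spec}-X_t\|_2\to0,\qquad\|\Delta_t-X_t\|_2\to0 . \tag{3}
$$

**Conditioning.** The operator $P=\mathbb E[\,\cdot\mid\mathcal H]$ is a contraction on $L^2$, and all the matrices in (3) are bounded in $L^2$. Since $A$ is nonrandom and the $\phi$'s are $\mathcal H$-measurable, the hypothesis gives $\mathbb E\langle X_t,X_k\rangle=\mathbb E\langle PX_t,PX_k\rangle$. By (3),

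$$
\mathbb E\langle\Delta_t,\Delta_k\rangle=\mathbb E\langle P\Delta_t^{\rm spec},P\Delta_k^{\rm spec}\rangle+o(1).
$$

This is (2), because $P\Delta_t^{\rm spec}=-\gamma\sum_i\tilde s_t^i\phi_t^i$. ∎

### B.2 Proof of Proposition 4.2

**Construction.** Take $n_t=3$, $W_0=m_0=\kappa_0=\nu_0=0$ and any $\Psi_0>0$. The requests are independent standard Gaussian points of the plane, written $e=(\rho,\theta)$ in polar coordinates. Set

$$
h=\operatorname{sgn}(\sin\theta),\qquad
g(e;w)=\rho\cos\big(\theta+\mathbf 1_{\{\rho\le1\}}\arctan w\big).
$$

As $h^2=1$, this $g$ is the derivative of the loss $u\mapsto\int_0^ug(e;hy)\,dy$ at $u=wh$. Standardize $h$ by its running mean and standard deviation, with $0/0:=0$.

**The assumptions hold.** The function $g$ is $1$-Lipschitz in $w$. For every $w$ it has law $\mathcal N(0,1)$, because $\theta$ is uniform and independent of $\rho$. The gradients are therefore i.i.d. standard normal, with $\mu_t=0$, $\Sigma_t=1$ and no drift.

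The estimator $\widehat\Sigma_t$ has the law of $(\Psi_0+\chi^2_{3t-1})/(3t-2)$. Its inverse has uniformly bounded fourth moments, since $\Psi_0>0$ and $\mathbb E(\chi_q^2)^{-4}=\prod_{j=1}^4(q-2j)^{-1}$ for $q>8$.

Finally, $\phi_t^i=|\tilde h_t^i|^2h_t^i/(3+\lambda)$. We always have $|\tilde h_t^i|^2\le3t$. By Hoeffding's inequality, the running mean of the signs $h$ exceeds $t^{-1/4}$ in absolute value with probability at most $2e^{-3\sqrt t/2}$. Hence $|\tilde h_t^i|^2\to1$ in $L^4$, and the fourth moments of $\phi_t^i$ are uniformly bounded.

**The conditional means vanish.** Replace $\theta$ by $\pi-\theta$ in every request. This preserves the law of the requests and every feature. We also have $g(\rho,\pi-\theta;-w)=-g(\rho,\theta;w)$. By induction, the replacement negates $v_t^i$, $m_t$ and $W_t$, and leaves $A_t$ unchanged. It thus negates $\tilde\zeta_t^i$, so $\tilde s_t^i=0$.

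**The interference persists.** Put

$$
D_t(w)=-\frac{\gamma}{3+\lambda}\sum_{i=1}^3g(e_t^i;w)h_t^i .
$$

These variables are bounded in $L^2$, uniformly in $t$ and $w$. By (3) and the $L^4$ convergence of $|\tilde h_t^i|^2$, we have $\|\Delta_t-D_t(W_{t-1})\|_2\to0$.

The identity $\mathbb E[\cos(\theta+\alpha)\operatorname{sgn}(\sin\theta)]=-\frac2\pi\sin\alpha$ shows that

$$
f(w):=\mathbb ED_t(w)=\frac{bw}{\sqrt{1+w^2}}\qquad\text{for a constant }b>0 .
$$

The function $f$ is bounded, Lipschitz and strictly increasing. Define $F(w)=\mathbb E[f(w+D_1(w))D_1(w)]$. Averaging first over batch $t+1$, and then over batch $t$ with $W_t=W_{t-1}+\Delta_t$, we obtain

$$
\mathbb E[\Delta_{t+1}\Delta_t]=\mathbb E[f(W_t)D_t(W_{t-1})]+o(1)=\mathbb EF(W_{t-1})+o(1).
$$

It remains to show that $\inf F>0$. Write

$$
F(w)=\mathbb E\big[\big(f(w+D_1(w))-f(w)\big)D_1(w)\big]+f(w)^2 .
$$

The first term is positive, because $f$ is strictly increasing and $D_1(w)$ is a sum of independent nonconstant variables. The function $F$ is continuous by dominated convergence, and $f(w)^2\to b^2$ as $|w|\to\infty$. Hence $\inf F>0$. ∎
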